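# The Cost of Metrically Consistent ε-Efficiency in Lipschitz Vector Optimization

Claude

*Autonomous unpublished manuscript*

We count the evaluations of a 1-Lipschitz vector map on $[0,1]^n$, $n\ge 2$, needed to find one point whose value is within a small distance $\varepsilon$ of the weakly infimal set. For a normal solid ordering cone, $O(\varepsilon^{-n^2})$ evaluations suffice, and in $\ell_\infty$ this order cannot be improved, even by randomized methods. For a solid cone which is not normal, no finite number suffices. For $m$ criteria and the $\ell_p$ norm we obtain the exact order in $m$ and $\varepsilon$, apart from a logarithmic gap when $p=n\ge3$.

*Keywords:* Vector optimization, ε-efficiency, weakly infimal set, Pareto optimizing sequences, variational principle, oracle complexity, lower bounds

## 1. Introduction

A small decrease of one value of a vector map may remove a distant value from the weakly minimal set. Consider the $N$ cyclic shifts of the vector $\frac1N(0,1,\dots,N-1)\in\mathbb R^N$. None of them dominates another. If we lower all the coordinates of one of them by $2/N$, a neighboring shift becomes strictly dominated, and its distance from the weakly minimal set jumps from $0$ to at least $\frac12-\frac2N$ in the maximum norm.

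Nothing of this kind happens with a single criterion, where the following is classical (see [7, 8, 10]).

**Theorem 1.1.** *The number of evaluations needed in the worst case to minimize a 1-Lipschitz function $f:[0,1]^n\to\mathbb R$ within $\varepsilon$ is of order $\varepsilon^{-n}$ as $\varepsilon\to0$, for deterministic and for randomized methods.*

For a map $F$ with values in an ordered Banach space $(Y,C)$, the analogue depends on the notion of approximate solution. Following Loridan [6], one may fix $e\in\operatorname{int}C$ and look for a point $a$ such that no $x$ satisfies $F(x)<_CF(a)-\varepsilon e$. It is enough to minimize one linear scalarization on a grid, so the cost is $O(\varepsilon^{-n})$ for every $(Y,C)$. In $\ell_\infty$, with $e=(1,1,\dots)$, it is at most $\lceil1/(2\varepsilon)\rceil^n$.

Bolintinéanu [2, Example 2.24] pointed out that the value of such a point can be far from the weakly infimal set $\mathrm{INF}_w(F)$. He introduced the metrically consistent notions of *ε-weakly efficient* and *ε-correct weakly efficient* points, and his variational principles [2, Theorems 3.1 and 3.3] start from points of these two kinds. We ask what it costs to produce such a starting point.

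Let $\underline E(\varepsilon,Y)$ be the number of evaluations that a randomized method needs to find an ε-weakly efficient point of a 1-Lipschitz map $F:[0,1]^n\to Y$ with probability $1/2$. Let $\overline E(\varepsilon,Y)$ be the number that a deterministic method needs to find an ε-minimal point in the sense of Tanaka [11]. Such a point is ε-correct weakly efficient, so $\underline E\le\overline E$ (see Section 2). Our first result says that metric consistency can square the exponent of Theorem 1.1.

**Theorem 1.2.** *Let $n\ge2$, and let $Y$ be a real Banach space ordered by a closed convex pointed cone $C$ with nonempty interior.*

(i) *If $C$ is normal, there is $c=c(n,Y,C)$ such that $\overline E(\varepsilon,Y)\le c\,\varepsilon^{-n^2}$ for $0<\varepsilon\le1$.*

(ii) *If $Y=\ell_\infty$ with its usual cone, there are $c',\varepsilon_0>0$, depending only on $n$, such that $\underline E(\varepsilon,Y)\ge c'\varepsilon^{-n^2}$ for $0<\varepsilon\le\varepsilon_0$.*

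(iii) *If $C$ is not normal, then $\underline E(\varepsilon,Y)=+\infty$ for $0<\varepsilon<1/16$.*

The second result concerns the space $\ell_p^m$, that is, $\mathbb R^m$ with the $\ell_p$ norm and the cone $\mathbb R^m_+$.

**Theorem 1.3.** *Let $n\ge2$, $1\le p\le\infty$ and $1/p+1/q=1$. Put*
$$\Phi(\varepsilon,m)=\varepsilon^{-n}\,\min\{m,\ \varepsilon^{-\min(n,p)}\}^{(n/q-1)_+}.$$
*There are $c_1,c_2,\varepsilon_0>0$, depending only on $n$ and $p$, such that for all $m\ge1$ and $0<\varepsilon\le\varepsilon_0$:*

(i) $\overline E(\varepsilon,\ell_p^m)\le c_2\,\Phi(\varepsilon,m)$;

(ii) $\underline E(\varepsilon,\ell_p^m)\ge c_1\Phi(\varepsilon,m)$, *unless $p=n\ge3$;*

(iii) *if $p=n\ge3$, then* $\underline E(\varepsilon,\ell_p^m)\ge c_1\varepsilon^{-n}\min\{m,(\varepsilon\ln\frac1\varepsilon)^{-n}\}^{n-2}$.

For the three usual norms the order is therefore exact for every $n\ge2$:

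| norm | order of the cost | worst case over $m$ |
|---|---|---|
| $\ell_1$ | $\varepsilon^{-n}$ | $\varepsilon^{-n}$ |
| $\ell_2$ | $\varepsilon^{-n}\min\{m,\varepsilon^{-2}\}^{n/2-1}$ | $\varepsilon^{-(2n-2)}$ |
| $\ell_\infty$ | $\varepsilon^{-n}\min\{m,\varepsilon^{-n}\}^{n-1}$ | $\varepsilon^{-n^2}$ |

The best earlier bounds we know are those given by scalar arguments. The lower one is $\varepsilon^{-n}$. The upper one comes from minimizing $\lambda\circ F$, with $\lambda$ interior to the dual cone, and applying [2, Lemma 2.7]. It is of order $m^{n/q}\varepsilon^{-n}$ in $\ell_p^m$, and it is not available in $\ell_\infty$.

Worst-case optimal methods for Lipschitz multicriteria problems were studied by Žilinskas [14], and bounds for the additive ε-indicator were given by Al-Dujaili and Suresh [1]. These works concern approximation of the whole front. Warnow [12] compares quality measures and shows by example that the additive indicator does not control the metric coverage error. Sampaio [9] proves oracle lower bounds for Pareto stationarity by lifting scalar examples. Our main example, in contrast, depends on the interaction of many criteria.

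Section 3 contains the lower bounds. Section 4 derives the upper bounds from a variational principle which controls the volume of the set of approximate minimizers.

## 2. Preliminaries

### 2.1. Three kinds of ε-efficiency

Throughout, $n\ge2$ and $Q=[0,1]^n$ carries the maximum norm. The space $Y\neq\{0\}$ and the cone $C$ are as in Theorem 1.2, and $B$ is the closed unit ball of $Y$. We write $y\le y'$ for $y'-y\in C$ and $y<y'$ for $y'-y\in\operatorname{int}C$. The cone is *normal* if, for some $\kappa$, the relation $0\le y\le y'$ implies $\|y\|\le\kappa\|y'\|$. The nonnegative functions in $C^1[0,1]$ form a solid cone which is not normal.

Let $\mathcal L$ be the set of 1-Lipschitz maps $F:Q\to Y$. In the notation of [2], $F=+\infty_C$ outside $Q$. Since $F(Q)$ is compact,
$$\mathrm{INF}_w(F)=\{y\in F(Q)\mid \text{no } z\in F(Q) \text{ satisfies } z<y\}.$$

**Definition 2.1.** A point $a\in Q$ is

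1. *ε-weakly efficient* [2] if $\mathrm d(F(a),\mathrm{INF}_w(F))\le\varepsilon$;
2. *ε-correct weakly efficient* [2] if some $y\in\mathrm{INF}_w(F)$ satisfies $y\le F(a)$ and $\|F(a)-y\|\le\varepsilon$;
3. *ε-minimal* [11] if $\|F(a)-F(x)\|\le\varepsilon$ for every $x\in Q$ with $F(x)\le F(a)$.

**Remark 2.2.** We have (3) ⇒ (2) ⇒ (1). For the first implication, minimize a nonzero positive continuous linear functional on the compact set $F(Q)\cap(F(a)-C)$. The functional is strictly positive on $\operatorname{int}C$, so a minimizer belongs to $\mathrm{INF}_w(F)$.

### 2.2. Methods and their cost

A *deterministic method with budget $T$* evaluates $F$ at no more than $T$ points and then returns a point of $Q$. Each of its choices may depend in any way on the values already obtained. Only evaluations are counted. A *randomized method with budget $T$* is a random choice of such a method.

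We denote by $\underline E(\varepsilon,Y)$ the least budget of a randomized method which, for every $F\in\mathcal L$, returns an ε-weakly efficient point with probability at least $1/2$. We denote by $\overline E(\varepsilon,Y)$ the least budget of a deterministic method which returns an ε-minimal point for every $F\in\mathcal L$. The cost of each notion in Definition 2.1, deterministic or randomized, lies between these two numbers.

### 2.3. A gauge for approximate domination

The upper bounds use a sublinear function $\sigma:Y\to\mathbb R$ and an exponent $p\in[1,\infty]$ such that
$$0\le\sigma(y)\le\|y\|\le\sigma(y)+\sigma(-y)\quad(y\in Y),\qquad \sigma=0\ \text{ on }-C,\tag{1}$$
$$\sigma(y_1+\dots+y_g)\ge g^{1/p}\min_i\|y_i\|\qquad(g\ge1,\ y_1,\dots,y_g\in C).\tag{2}$$
In $\ell_p^m$ we take $\sigma(y)=\|y_+\|_p$.

**Remark 2.3.** If $C$ is normal, then (1) and (2) hold with $p=\infty$ for an equivalent norm. Take $\sigma(y)=\mathrm d(y,-C)$ and $|y|=\max\{\sigma(y),\sigma(-y)\}$. If $|y|<t$, then $-b'\le y\le b$ with $\|b\|,\|b'\|<t$, so $0\le y+b'\le b+b'$. Hence
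$$|y|\le\|y\|\le(2\kappa+1)|y|.$$
For the norm $|\cdot|$, property (1) is clear. Property (2) holds because $\sigma$ is nondecreasing and equals $|\cdot|$ on $C$.

Let $\mathcal M(L)$ be the set of functions $\Psi:Y\to\mathbb R$ such that
$$\Psi(y')-\Psi(y)\le L\,\sigma(y'-y)\qquad(y,y'\in Y).$$
These functions are nondecreasing and $L$-Lipschitz. For each $v\in Y$ we have $\sigma(\cdot-v)\in\mathcal M(1)$.

## 3. An ε-weakly efficient point may be hard to find

### 3.1. Hidden bumps

All cubes have edges parallel to the axes. A *bump* on a cube of side $\ell$ is a $C^\infty$ function with values in $[0,1]$ which equals $1$ at the center, has its support in the interior of the cube, and is $(4/\ell)$-Lipschitz. Bumps exist by mollification.

We use the standard averaging argument [7, 8] in the following form.

**Lemma 3.1.** *Let $S_1,\dots,S_M$ be disjoint closed subsets of $Q$. Let $F_0$ and $F_{r,s}$ ($0\le r\le3$, $1\le s\le M$) belong to $\mathcal L$, with $F_{r,s}=F_0$ outside $S_s$. Suppose that, for every $s$, each $a\in Q\setminus S_s$ is ε-weakly efficient for at most one of the four maps $F_{r,s}$. Then $\underline E(\varepsilon,Y)\ge M/4-1$.*

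**Proof.** Run a deterministic method with budget $T$ on $F_0$. Its evaluation points and its output meet at most $T+1$ of the sets $S_s$. For any other $s$, the run on $F_{r,s}$ is the same as the run on $F_0$, so it succeeds for at most one $r$. Thus the method succeeds on a proportion at most $(T+1)/M+1/4$ of the pairs $(r,s)$. Averaging over a randomized method with success probability at least $1/2$ gives $(T+1)/M\ge1/4$. □

Fix $e\in\operatorname{int}C$ with $\|e\|=1$. Take bumps $\psi_s$ on $\lfloor1/(8\varepsilon)\rfloor^n$ nonoverlapping cubes of side $8\varepsilon$ in $Q$, and put $F_0=0$, $F_{r,s}=-2\varepsilon\psi_se$. No point outside $S_s=\operatorname{supp}\psi_s$ is ε-weakly efficient for $F_{r,s}$. So the scalar bound holds in every $Y$:
$$\underline E(\varepsilon,Y)\ge\tfrac14\lfloor1/(8\varepsilon)\rfloor^n-1.\tag{3}$$

**Proof of Theorem 1.2(iii).** Given $M$, choose $\beta>0$ with $\varepsilon+3\beta<1/16$ and $8\beta M\le1$. Since $C$ is not normal, there are pairs $0\le y\le y'$ with $\|y\|=1$ and $\|y'\|$ arbitrarily small. We can therefore choose $y$ with $\|y\|=1$ and $0\le y<\beta e$.

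Since $n\ge2$, we can place in $Q$ nonoverlapping cubes of side $8\beta$ with centers $x^{r,s}$ ($0\le r\le3$, $1\le s\le M$), the first coordinate of $x^{r,s}$ being $(2r+1)/8$. Let $\psi_{r,s}$ be bumps on these cubes, and put
$$F_0(x)=\tfrac12x_1y,\qquad F_{r,s}=F_0-\beta\psi_{r,s}e,\qquad S_s=\bigcup_r\operatorname{supp}\psi_{r,s}.$$
These maps belong to $\mathcal L$, and $F_{r,s}(x^{r,s})\le y-\beta e<0\le F_0(x)$ for all $x\in Q$. Hence every weakly infimal value of $F_{r,s}$ is taken on $\operatorname{supp}\psi_{r,s}$, and lies within $3\beta$ of $(2r+1)y/16$. These four vectors are at mutual distances at least $1/8>2(\varepsilon+3\beta)$. So Lemma 3.1 applies, and $M$ is arbitrary. □

### 3.2. A cycle of almost dominating values

We now place the cycle of the introduction on a fixed proportion of the volume of $Q$. The nested cubes we use follow the idea of Whitney's example [13].

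**Theorem 3.2.** *Let $1\le p\le\infty$, $1/p+1/q=1$, and suppose $q<n$. Let $N=2^{nJ}$ with an integer $J\ge5$, and suppose*
$$512\,\varepsilon\sum_{j=0}^{J-1}2^j\,2^{n(J-j)/p}\le1.\tag{4}$$
*If $Y=\ell_p^m$ with $m\ge N$, or if $p=\infty$ and $Y=\ell_\infty$, then*
$$\underline E(\varepsilon,Y)\ge\tfrac14(1024\,\varepsilon)^{-n}N^{n/q-1}-1.$$

**Proof.** It is enough to construct the maps of Lemma 3.1 in $\ell_p^N$. Indeed, repeating the last coordinate, with the factor $(m-N+1)^{-1/p}$ on each copy when $p<\infty$, embeds $\ell_p^N$ isometrically in $Y$. This embedding preserves and reflects the relation $<$.

*The values.* Put $H=16\varepsilon$ and $\mathbf 1=(1,\dots,1)$. By (4), $H\le1/32$. Define $P_0,\dots,P_{N-1}\in\mathbb R^N$ by
$$P_i(t)=\frac HN\big((i-t)\bmod N\big),\qquad 0\le t<N.$$
With indices taken modulo $N$,
$$P_{i+k}\le P_i+\frac{kH}N\mathbf 1\quad(k\ge0),\qquad\|P_i-P_{i'}\|\ge\frac H2\quad(i\ne i').\tag{5}$$
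The second inequality holds because the absolute differences in the coordinates $i$ and $i'$ add up to $H$.

For an interval $I\subset\{0,\dots,N-1\}$, let $U_I$ be the coordinatewise maximum of the $P_i$, $i\in I$. If $i\in I$, the coordinate $t$ of $U_I-P_i$ is at most $H$ for $t\in I$. It is at most $H|I|/N$ for $t\notin I$, since then $(i-t)\bmod N$ takes consecutive values as $i$ runs through $I$. Hence
$$\|U_I-P_i\|\le H|I|^{1/p}+H|I|N^{-1/q}\le2H|I|^{1/p}.\tag{6}$$

*The cubes.* Put
$$g_j=4H\,2^{n(J-j)/p},\qquad \ell_0=1,\qquad\ell_{j+1}=\ell_j/2-2g_j\quad(0\le j<J).$$
By (4), $2^j\ell_j=1-\sum_{k<j}2^{k+2}g_k\ge1/2$ for $j\le J$.

The only cube of level $0$ is $Q$. Divide each cube of level $j<J$ into $2^n$ equal cubes $R^*$, and in each of them take the concentric cube $R$ of side $\ell_{j+1}$. These cubes $R$ are its children, and have level $j+1$. We denote the parent of $R$ by $\hat R$.

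Put $I(Q)=\{0,\dots,N-1\}$. Split the interval of each parent into $2^n$ equal intervals and assign them to its children. A cube of level $j$ then carries an interval of $2^{n(J-j)}$ indices. Let $Q_i$ be the cube of level $J$ which carries $\{i\}$.

*The map $F_0$.* For $R$ of level $j+1$, choose a $C^\infty$ function $\chi_R$ with values in $[0,1]$ which equals $1$ on $R$, has its support in $\operatorname{int}R^*$, and is $(2/g_j)$-Lipschitz. Put
$$F_0=U_{I(Q)}+\sum_{R\ne Q}\chi_R\,\big(U_{I(R)}-U_{I(\hat R)}\big).$$
For $i\in I(R)$ we have $P_i\le U_{I(R)}\le U_{I(\hat R)}$, so (6) gives $\|U_{I(R)}-U_{I(\hat R)}\|\le g_j/2$. The derivative of $\chi_R$ vanishes outside $(\operatorname{int}R^*)\setminus R$, and these sets are pairwise disjoint. Thus the derivative of $F_0$ has norm at most $1$, and $F_0\in\mathcal L$.

On $Q_i$ the sum telescopes, and $F_0=P_i$. Any other point of $Q$ lies in some $R^*\setminus R$, where $F_0$ is a convex combination of $U_{I(\hat R)}$ and $U_{I(R)}$. Consequently,
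$$\text{for each }x\in Q\text{ there is }i\text{ such that }P_i\le F_0(x).\tag{7}$$

*The perturbations.* Let $\beta=4HN^{-1/q}$, which is the norm of $(4H/N)\mathbf 1$. Since $N^{1/q}\ge2^J\ge32$, we have $\beta\le2\varepsilon$. Also
$$\frac{\ell_J}{4\beta}\ge\frac{N^{1/q-1/n}}{32H}\ge1.$$
So each $Q_i$ contains
$$M=\lfloor\ell_J/(4\beta)\rfloor^n\ge(1024\,\varepsilon)^{-n}N^{n/q-1}$$
nonoverlapping cubes of side $4\beta$. Let $\psi_{i,1},\dots,\psi_{i,M}$ be bumps on them, and put
$$F_{r,s}=F_0-\frac{4H}N\sum_{i\equiv r\ (\mathrm{mod}\ 4)}\psi_{i,s}\,\mathbf 1,\qquad S_s=\bigcup_i\operatorname{supp}\psi_{i,s}.$$
As $F_0$ is constant on each $Q_i$, we have $F_{r,s}\in\mathcal L$.

Since $4$ divides $N$, for each $i$ there is $k\in\{0,1,2,3\}$ such that $P_{i+k}-(4H/N)\mathbf 1$ is a value of $F_{r,s}$. By (5), this value is strictly below $P_i$. By (7), no value of $F_0$ belongs to $\mathrm{INF}_w(F_{r,s})$. Every point of $\mathrm{INF}_w(F_{r,s})$ is therefore within $\beta\le2\varepsilon$ of some $P_i$ with $i\equiv r\pmod4$.

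If $a\notin S_s$ is ε-weakly efficient for $F_{r,s}$, then $F_0(a)$ is within $3\varepsilon$ of such a $P_i$. By (5), the $P_i$ are at mutual distances at least $8\varepsilon$, so this happens for at most one $r$. Lemma 3.1 concludes the proof. □

**Proof of Theorem 1.3(ii), (iii) and Theorem 1.2(ii).** If $n\le q$, which includes the case $p=n=2$, use (3).

If $n>q$, let $J\ge0$ be the largest integer satisfying (4) and $2^{nJ}\le m$, and put $N=2^{nJ}$. The sum in (4) is at most $c(n,p)\,2^{nJ/\min(n,p)}$ if $p\ne n$, and it equals $J2^J$ if $p=n$. Also $J=O(\ln\frac1\varepsilon)$. The maximality of $J$ gives, for some $c=c(n,p)>0$ and small $\varepsilon$,
$$N\ge c\min\{m,\varepsilon^{-\min(n,p)}\}\quad(p\neq n),\qquad N\ge c\min\{m,(\varepsilon\ln\tfrac1\varepsilon)^{-n}\}\quad(p=n).$$
If $J\ge5$, apply Theorem 3.2. If $J<5$, then $N\le2^{4n}$ and (3) suffices.

For $\ell_\infty$ the same argument, without the restriction $N\le m$, gives $N\ge c\,\varepsilon^{-n}$. The resulting exponent is $n+n(n-1)=n^2$. □

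**Remark 3.3.** All the maps of this section are $C^\infty$, and the sets $S_s$ are closed. The lower bounds therefore remain true if each evaluation also returns all the derivatives of $F$ at the point.

**Remark 3.4.** In the proof of Theorem 3.2, let $a$ be a vertex of $Q_i$. Then $F_{r,s}'(a)=0$. Moreover, no value of $F_{r,s}$ is strictly below $F_{r,s}(a)-(4H/N)\mathbf 1$, as one sees from the coordinate $i$. So $a$ is exactly stationary, and is an approximate solution in Loridan's sense. For $p=\infty$ and the largest admissible $N$, its tolerance is of order $\varepsilon^{n+1}$. Yet for three quarters of the indices $i$, its value is at least $6\varepsilon$ away from $\mathrm{INF}_w(F_{r,s})$.

## 4. Finding an ε-correct weakly efficient point

Until the end of the proof of Theorem 4.4, we assume (1) and (2), and we let $1/p+1/q=1$, $F\in\mathcal L$ and $0<\varepsilon\le1$.

### 4.1. A strongly increasing scalarization

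A *drop* in a set $W\subset Y$ is a pair $(y,y')\in W^2$ with $y'\le y$ and $\|y-y'\|>\varepsilon$. We need a function which detects drops even when the dual cone has empty interior. We construct it as a shortest-path potential.

**Lemma 4.1.** *Let $N\ge1$ be an integer. Let $W$ be either a union of $N$ balls of radius $\varepsilon/8$, or one ball of radius at most $\varepsilon N^{1/p}/8$. Put $\tau=\frac12\varepsilon N^{-1/q}$. Then there is $h\in\mathcal M(1)$ such that*
$$-N\tau\le h\le0,\qquad h(y)-h(y')\ge\tau\ \text{ for every drop }(y,y')\text{ in }W.$$

**Proof.** For a finite sequence $\pi=((y_1,y_1'),\dots,(y_k,y_k'))$ of drops in $W$ and for $y\in Y$, put
$$h_\pi(y)=\sum_{l=1}^k\big(\sigma(y_{l+1}-y_l')-\tau\big),\qquad\text{where }y_{k+1}=y.$$
Let $h=\inf_\pi h_\pi$. The empty sequence gives $h\le0$.

Suppose $k>N$. There are $1\le i<j\le N+1$ such that, with $g=j-i$,
$$\|y_i-y_j\|\le\tfrac14\varepsilon g^{1/p}.$$
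This follows from the pigeonhole principle for the first kind of set $W$, and by taking $i=1$, $j=N+1$ for the second. Apply (2) to the identity
$$\sum_{l=i}^{j-1}(y_l-y_l')=y_i-y_j+\sum_{l=i}^{j-1}(y_{l+1}-y_l').$$
We get $\sum_{l=i}^{j-1}\sigma(y_{l+1}-y_l')\ge\frac34\varepsilon g^{1/p}$.

Now delete the drops $i,\dots,j-1$ from $\pi$. This removes the corresponding $g$ terms of $h_\pi(y)$. If $i>1$, it also replaces $\sigma(y_i-y_{i-1}')$ by $\sigma(y_j-y_{i-1}')$. The total change in $h_\pi(y)$ is at most
$$-\tfrac34\varepsilon g^{1/p}+g\tau+\tfrac14\varepsilon g^{1/p}=g\big(\tau-\tfrac12\varepsilon g^{-1/q}\big)\le0.$$
So the infimum may be restricted to $k\le N$, and $h\ge-N\tau$.

Each $h_\pi$ is in $\mathcal M(1)$, hence so is $h$. Finally, appending a drop $(y,y')$ to $\pi$ gives a sequence $\pi'$ with $h_{\pi'}(y')=h_\pi(y)-\tau$. Thus $h(y')\le h(y)-\tau$. □

If $F(Q)\subset W$, minimizing $h\circ F$ on a uniform grid already gives an ε-minimal point, at a cost of order $\varepsilon^{-n}N^{n/q}$. This exceeds the bound of Theorem 3.2 by a factor $N$. To remove that factor we perturb $h$ so that its approximate minimizers occupy a small volume.

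### 4.2. A variational principle with control of the volume

The next lemma rests on the theorem of Chvátal and Szemerédi [5] on short cycles in directed graphs, a weak form of the conjecture of Caccetta and Häggkvist [4]. We include a proof of the version we need.

**Lemma 4.2.** *Let $(z_i)_{i\in I}$ be a finite nonempty family in $Y$, and let $0<2r\le R$. There is a member $u$ of the family such that at most $4r|I|/R$ indices $i$ satisfy*
$$\sigma(z_i-u)\le r\quad\text{and}\quad\sigma(u-z_i)>R.$$

**Proof.** Let $g=\lfloor R/(2r)\rfloor\ge R/(4r)$. Draw an arc $j\to i$ when $\sigma(z_i-z_j)\le r$ and $\sigma(z_j-z_i)>R$. A directed cycle of length $t$ gives $R<(t-1)r$, by subadditivity. So there is no directed cycle of length at most $2g$.

We show by induction on $M\ge1$ that a directed graph with $M$ vertices and no such cycle has a vertex with at most $M/g$ successors. Two distinct vertices cannot each be reachable from the other within $g$ steps. Hence some vertex $o$ reaches at most $M/2$ other vertices within $g$ steps. Let $L_j$ be the set of vertices at directed distance $j$ from $o$, and let $j\in\{1,\dots,g\}$ be the least index with $|L_j|\le M/(2g)$.

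If $j=1$, the vertex $o$ will do. Otherwise $L_1\cup\dots\cup L_{j-1}$ is nonempty and has at most $M/2$ elements. By induction, one of its vertices has at most $M/(2g)$ successors in it. Its other successors lie in $L_j$, since an arc to $o$ would close a short cycle. □

For $0<\delta\le1$, a *δ-cell* is a closed dyadic subcube of $Q$ whose side is the power of $2$ lying in $(\delta/2,\delta]$. A *δ-set* is a union of δ-cells; it is also a $\delta'$-set for every $0<\delta'\le\delta$. The *value* of a cell is the value of $F$ at its center. It differs by at most $\delta$ from $F(x)$, for every $x$ in the cell. We put
$$\Omega(\Psi,\eta)=\{x\in Q\mid\Psi(F(x))\le\min_Q\Psi\circ F+\eta\}.$$

As in the Borwein–Preiss principle [3], we add to $\Psi$ a sum of gauges with small weights. Their centers are selected with Lemma 4.2.

**Theorem 4.3.** *There are a constant $A=A(n)\ge1$ and a deterministic procedure with the following properties. The procedure receives $\Psi\in\mathcal M(1)$, $\eta\in(0,1]$, an integer $K\ge0$, and an η-set $Z\supset\Omega(\Psi,\eta)$. It makes at most*
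$$A\operatorname{vol}(Z)\,\eta^{-n}\,2^{K(n-1)}\tag{8}$$
*evaluations, and ends in one of two ways.*

(a) *It returns $a\in\Omega(\Psi,\eta)$ such that $\Psi(F(a))-\Psi(F(x))\le2^{-K}\eta$ whenever $F(x)\le F(a)$.*

(b) *It returns an evaluated point $a$, numbers $\delta\in(0,\eta]$ and $D\in[\delta,A\eta]$, and a δ-set $Z'$ with $\operatorname{vol}(Z')\le A(\delta/D)^n$, such that*
$$\sigma(F(x)-F(a))\le\delta\ \Longrightarrow\ x\in Z'\ \text{ and }\ \|F(x)-F(a)\|\le D.\tag{9}$$
*In this case the number of evaluations is also at most $AD^{-n}$.*

**Proof.** *Parameters.* Let $\alpha=1/(4n)$ and $\theta=(1-2^{-\alpha})/48$. For $0\le k\le K$ put
$$\delta_k=\theta\eta\,2^{-k-\alpha\min(k,K-k)},\qquad w_k=\theta2^{-\alpha k},\qquad r_k=\frac{2^{-k}\eta}{w_k},\qquad R_k=\frac{r_k}{w_k}.$$
Let $\eta_0=\eta$ and $\eta_{k+1}=\eta_k/2-6\delta_k$. The sequence $(\delta_k)$ decreases, $\sum w_k\le1/48$, and $\sum12\cdot2^k\delta_k\le\eta/2$. Hence
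$$\eta/2\le2^k\eta_k\le\eta,\qquad24\delta_k\le\eta_k,\qquad3\delta_k\le r_k,\qquad4r_k\le R_k.$$

Starting from $\Psi_0=\Psi$ and $Z_0=Z$, we construct functions $\Psi_k$ and $\delta_k$-sets $Z_k$. The sets $\Omega_k=\Omega(\Psi_k,\eta_k)$ will satisfy
$$\Omega_{k+1}\subset\Omega_k\cap Z_{k+1},\qquad\operatorname{vol}(Z_{k+1})\le(\tfrac12+8w_k)\operatorname{vol}(Z_k).\tag{10}$$
The difference $\Psi_{k+1}-\Psi_k$ will be zero or of the form $w_k\sigma(\cdot-v)$. Thus $\Psi_k\in\mathcal M(2)$, and $\Psi_k-\Psi$ is nondecreasing.

*Step $k$.* Evaluate $F$ at the centers of all the $\delta_k$-cells of $Z_k$. Let $\mu_k=\min_Q\Psi_k\circ F$, and let $\hat\mu_k$ be the minimum of $\Psi_k$ over the values of these cells. As $\Omega_k\subset Z_k$,
$$\mu_k\le\hat\mu_k\le\mu_k+2\delta_k.$$

If $k=K$, return a center $a$ at which $\hat\mu_K$ is attained. Then $a\in\Omega_K\subset\Omega_0$. If $F(x)\le F(a)$, then
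$$\Psi(F(a))-\Psi(F(x))\le\Psi_K(F(a))-\Psi_K(F(x))\le2\delta_K\le2^{-K}\eta.$$
This is outcome (a).

If $k<K$, call a cell of $Z_k$ *low* when its value $z$ satisfies $\Psi_k(z)\le\hat\mu_k+\eta_k/2$, and *high* otherwise. There are three cases.

*Case 1: at most half of the cells are low.* Let $\Psi_{k+1}=\Psi_k$, and let $Z_{k+1}$ be the union of the low cells. A point of $\Omega_{k+1}\subset\Omega_k$ lies in a cell of $Z_k$ whose value $z$ satisfies
$$\Psi_k(z)\le\mu_k+\eta_{k+1}+2\delta_k\le\hat\mu_k+\eta_k/2.$$
This cell is low, so (10) holds.

In the other two cases more than half of the cells are low. Apply Lemma 4.2 to their values, with $r=2r_k$ and $R=R_k$, to obtain a value $u$. Call a low cell *exceptional* if its value $z$ satisfies
$$\sigma(z-u)\le2r_k,\qquad\sigma(u-z)>R_k.$$
The exceptional cells have total volume at most $8w_k\operatorname{vol}(Z_k)$. Since $u$ is the value of a low cell,
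$$\Psi_k(u)\le\mu_k+\eta_k/2+2\delta_k.\tag{11}$$

*Case 2: some cell of $Z_k$ has a value $v$ with $\sigma(v-u)\le2\delta_k$ and $\sigma(u-v)>2R_k$.* Put $\Psi_{k+1}=\Psi_k+w_k\sigma(\cdot-v)$, and let $Z_{k+1}$ be the union of the high cells and the exceptional cells. The volume estimate in (10) holds. By (11),
$$\mu_{k+1}+\eta_{k+1}\le\Psi_k(v)+\eta_{k+1}\le\Psi_k(u)+4\delta_k+\eta_{k+1}\le\mu_k+\eta_k.$$
So every $x\in\Omega_{k+1}$ satisfies
$$\Psi_k(F(x))+w_k\sigma(F(x)-v)\le\mu_k+\eta_k.$$
Hence $x\in\Omega_k$ and $\sigma(F(x)-v)\le\eta_k/w_k\le r_k$. Let $z$ be the value of a cell of $Z_k$ containing $x$. Then $\sigma(z-v)\le r_k+\delta_k$, and therefore
$$\sigma(z-u)\le r_k+3\delta_k\le2r_k,\qquad\sigma(u-z)\ge\sigma(u-v)-\sigma(z-v)>R_k.$$
This cell is high or exceptional, which proves (10).

*Case 3: there is no such $v$.* Stop, and return a center $a$ with $F(a)=u$, together with $\delta=\delta_k$, $D=3R_k$ and $Z'=Z_k$. Suppose $\sigma(F(x)-u)\le\delta_k$. By (11),
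$$\Psi_k(F(x))\le\mu_k+\eta_k/2+4\delta_k\le\mu_k+\eta_k,$$
so $x\in\Omega_k\subset Z_k$. The value $z$ of a cell of $Z_k$ containing $x$ satisfies $\sigma(z-u)\le2\delta_k$. Since we are not in Case 2, $\sigma(u-z)\le2R_k$. By (1),
$$\|F(x)-u\|\le\sigma(F(x)-u)+\sigma(u-F(x))\le2\delta_k+2R_k\le D.$$
This proves (9).

*The cost.* By (10), $\operatorname{vol}(Z_k)\le2^{-k}\exp(1/3)\operatorname{vol}(Z)\le2^{1-k}\operatorname{vol}(Z)$. Step $k$ therefore makes at most
$$b_k=2^{1-k}\operatorname{vol}(Z)\,(2/\delta_k)^n=2^{n+1}(\theta\eta)^{-n}\operatorname{vol}(Z)\,2^{k(n-1)+\min(k,K-k)/4}$$
evaluations. Since $n\ge2$, we have $b_{k+1}\ge2^{3/4}b_k$. So the steps $0,\dots,k$ cost at most $3b_k\le3b_K$, which gives (8) for a suitable $A$.

If the procedure stops in Case 3 at step $k$, then
$$D=3\theta^{-2}2^{-k+2\alpha k}\eta\le3\theta^{-2}\eta,\qquad D/\delta\le3\theta^{-3}2^{3\alpha k}.$$
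As $3\alpha n<1$, it follows that $2^{-k}\le(3\theta^{-3})^n(\delta/D)^n$. Since $\operatorname{vol}(Z)\le1$, we obtain $\operatorname{vol}(Z')\le A(\delta/D)^n$ and $3b_k\le AD^{-n}$, after increasing $A=A(n)$ if necessary. □

### 4.3. The method

Put $m=\dim Y$ if $Y=\ell_p^m$ with $\sigma(y)=\|y_+\|_p$, and $m=\infty$ otherwise. Let
$$N=\min\{m,\ \lceil4/\varepsilon\rceil^n,\ \lceil(4/\varepsilon)^p\rceil\},$$
where the last term is omitted if $p=\infty$.

**Theorem 4.4.** *Under (1) and (2), for $0<\varepsilon\le1$,*
$$\overline E(\varepsilon,Y)\le c(n)\,\varepsilon^{-n}N^{(n/q-1)_+}.$$

**Proof.** Put $D_0=\varepsilon N^{1/p}\le8$ and $\gamma=1/(8A)$. We first obtain $h\in\mathcal M(1)$ such that
$$h(y)-h(y')\ge\tfrac12\varepsilon N^{-1/q}=\frac{D_0}{2N}\quad\text{for every drop }(y,y')\text{ in }F(Q).\tag{12}$$

- If $N=m$, take $h(y)=m^{-1/q}\sum_iy_i$. It belongs to $\mathcal M(1)$ by Hölder's inequality.
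- If $N=\lceil4/\varepsilon\rceil^n$, divide $Q$ into $N$ equal cubes and evaluate $F$ at their centers. The balls of radius $\varepsilon/8$ around these values cover $F(Q)$, and Lemma 4.1 applies.
- If $N=\lceil(4/\varepsilon)^p\rceil$, evaluate $F$ at the center of $Q$ and apply Lemma 4.1 to the ball of radius $1/2$ around that value.

This costs at most $(5/\varepsilon)^n$ evaluations.

*The first call.* Apply Theorem 4.3 with $\Psi=h$, $\eta=\gamma D_0$, $K=\lceil\log_2N\rceil$ and $Z=Q$. Since $2^{-K}\eta<D_0/(2N)$, outcome (a) gives an ε-minimal point by (12). Outcome (b) gives $D\le D_0/8$.

Whenever a call ends in (b) with $D\le\varepsilon$, its point is ε-minimal by (9), and we stop. For $p=\infty$ we have $D_0=\varepsilon$, so there is only one call.

*The following calls.* Let $p<\infty$, and suppose the last call ended in (b), with data $a,\delta,D,Z'$ and $D>\varepsilon$. Put
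$$u=F(a),\qquad t=8D/\varepsilon,\qquad N'=\lceil t^p\rceil.$$
Let $h'$ be given by Lemma 4.1 for the integer $N'$ and the ball $u+DB$. Put
$$\Psi=\tfrac12\sigma(\cdot-u)+\frac{\delta}{2\varepsilon N'^{1/p}}\,h'.$$
The coefficient of $h'$ is at most $\delta/(16D)\le1/2$, so $\Psi\in\mathcal M(1)$. The second term takes its values in $[-\delta/4,0]$. Moreover,
$$\Psi(y)-\Psi(y')\ge\frac\delta{4N'}\quad\text{for every drop }(y,y')\text{ in }u+DB.\tag{13}$$

Let $\eta=\gamma\delta\le\delta/8$. Since $\Psi(u)\le0$, every $x\in\Omega(\Psi,\eta)$ satisfies $\frac12\sigma(F(x)-u)-\delta/4\le\eta$, and hence $\sigma(F(x)-u)\le\delta$. By (9), $\Omega(\Psi,\eta)\subset Z'$. We may therefore apply Theorem 4.3 with $\Psi$, $\eta$, $K=\lceil\log_2N'\rceil$ and $Z'$.

Suppose the outcome is (a), with a point $a'$. If $F(x)\le F(a')$, then
$$\sigma(F(x)-u)\le\sigma(F(a')-u)\le\delta,$$
so $F(x)$ and $F(a')$ lie in $u+DB$ by (9). Since $2^{-K}\eta<\delta/(4N')$, (13) shows that $a'$ is ε-minimal, and we stop.

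If the outcome is (b), the new value of $D$ is at most $A\eta=\delta/8\le D/8$. So the method ends after finitely many calls.

*The cost.* Every call except the last returns some $D>\varepsilon$ and costs at most $AD^{-n}$. These values of $D$ decrease by a factor of at least $8$ each time, so together these calls cost at most $2A\varepsilon^{-n}$.

For the last call we use (8). If it is also the first call, its cost is at most
$$A(\gamma D_0)^{-n}(2N)^{n-1}=c(n)\,\varepsilon^{-n}N^{n/q-1}.$$
Otherwise it starts from data $\delta,D,Z'$ with $\varepsilon<D\le D_0/8$, so that $1\le t^p\le N$ and $N'\le2t^p$. Its cost is at most
$$A^2(\delta/D)^n(\gamma\delta)^{-n}(2N')^{n-1}\le c(n)\,\varepsilon^{-n}t^{p(n-1)-n}=c(n)\,\varepsilon^{-n}(t^p)^{n/q-1}.$$
In both cases the cost is at most $c(n)\,\varepsilon^{-n}N^{(n/q-1)_+}$. □

**Proof of Theorem 1.3(i) and Theorem 1.2(i).** In $\ell_p^m$ we have $N\le c(n)\min\{m,\varepsilon^{-\min(n,p)}\}$, which gives Theorem 1.3(i).

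If $C$ is normal, use the norm $|\cdot|$ of Remark 2.3, for which $F$ is still 1-Lipschitz. Apply Theorem 4.4 with $p=\infty$ and the tolerance $\varepsilon/(2\kappa+1)$. The resulting point is ε-minimal for the original norm, and the cost is $O(\varepsilon^{-n}\varepsilon^{-n(n-1)})=O(\varepsilon^{-n^2})$. □

For the asymptotically weakly Pareto optimizing sequences of [2, Definition 2.29], we obtain the following uniform rate.

**Corollary 4.5.** *Let $n\ge2$. If $C$ is normal, there is a deterministic method which, for every $F\in\mathcal L$ and $k\ge1$, provides after at most $k$ evaluations an $\varepsilon_k$-correct weakly efficient point $a_k$, where $\varepsilon_k=c\,k^{-1/n^2}$ and $c=c(n,Y,C)$. If $Y=\ell_\infty$, the point $a_k$ returned by any deterministic method with budget $k\ge1$ satisfies*
$$\sup_{F\in\mathcal L}\mathrm d\big(F(a_k),\mathrm{INF}_w(F)\big)\ge c'(n)\,k^{-1/n^2},\qquad c'(n)>0.$$

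**Proof.** Every point of $Q$ is 1-minimal. Run the method of Theorem 1.2(i) successively with $\varepsilon=2^{-j}$, $j\ge1$, and keep the last output. The first $j$ runs cost $O(2^{jn^2})$, and Remark 2.2 gives the first assertion. The second follows from Theorem 1.2(ii), with $\varepsilon$ a small multiple of $k^{-1/n^2}$. □

**Remark 4.6.** An ε-weakly efficient point may be very far from being ε-correct [2, Example 2.28]. Nevertheless, in $\ell_\infty$, and in $\ell_p^m$ outside the case $p=n\ge3$, the two kinds of point have the same order of cost.

**Remark 4.7.** When $p=n\ge3$, our bounds agree for $m\le(\varepsilon\ln\frac1\varepsilon)^{-n}$. For larger $m$ they differ by a factor of order at most $(\ln\frac1\varepsilon)^{n(n-2)}$, and we have not closed this gap. We also make no claim about the arithmetic cost of the method, in particular that of computing the function of Lemma 4.1.
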